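# A Short Proof of Sparse Interpolation for Multivariate Chebyshev Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A root system gives rise to multivariate Chebyshev polynomials of the first and second kind. Hubert and Singer showed that a linear combination of at most $r$ of them, of one kind, can be recovered deterministically from its values on an explicit finite set, using matrices whose size does not depend on the order of the Weyl group. We give a short proof, for both kinds at once and with the same evaluation points. One triangular matrix replaces the commutative algebra of the original argument, and the degrees are read directly off eigenvalues. The same matrix shows that, with additional linear algebra, the number of evaluations can also be made independent of the order of the Weyl group.

## 1 Introduction

In sparse interpolation, a function is accessible only through its values and is known to have at most $r$ terms in a given infinite basis. The task is to find these terms. Here the basis consists of the generalized Chebyshev polynomials, of the first or second kind, of a root system of rank $n$ with Weyl group $\mathcal W$.

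Methods of Prony type solve this problem for monomials [2] and for univariate Chebyshev polynomials [14]; see [13] for a common framework. A change of variables turns a sum of $r$ generalized Chebyshev polynomials into a sum of at most $r|\mathcal W|$ Laurent monomials. The method of [2] then applies, but it leads to a matrix of size $r|\mathcal W|$, which for $E_8$ is about $7\cdot10^8\,r$. The main theorem of Hubert and Singer [11, Algorithms 3.5 and 3.8, Section 3.4] removes $|\mathcal W|$ from the size of the matrices. They use one matrix indexed by the hyperbolic cross

$$\mathcal C_r=\Big\{\alpha\in\mathbb N^n \;\Big|\; \prod_{j=1}^n(\alpha_j+1)\le r\Big\},$$

a set that appears in earlier work on sparse interpolation [4, 16]. All their other matrices have size at most $r$.

Their proof attaches a Hankel operator, an ideal and a quotient algebra to a linear form, and restricts these to the invariants and semi-invariants of $\mathcal W$. A basis of the quotient is located by means of Gröbner bases and the monomial expansions of the Chebyshev polynomials. Each summand is then identified by evaluating auxiliary Chebyshev polynomials and estimating the results.

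We reprove the theorem without these constructions. The sampled values form a sum of at most $r$ eigenfunctions of symmetrized shifts on the weight lattice, and two observations suffice.

- The first nonzero value of such a sum produces a nonsingular triangular matrix of rank at most $r$. That value therefore occurs within the hyperbolic cross (Proposition 3.2).
- Each eigenvalue is a sum of $|\mathcal W|$ powers of the sampling base. If the base exceeds $|\mathcal W|$, the integer part of its logarithm is a linear coordinate of the unknown degree (Lemma 2.5).

From [11] we keep the evaluation points, the matrices $H_j$, the product rule with its leading term, and the use of logarithms. What we need about them is proved below. The eigenfunction point of view comes from [8], and symmetrized shifts in one variable appear in [17]. The passage from the $H_j$ to eigenvalues is the matrix pencil method [10]. The triangular matrix adapts the Feng–Rao bound of coding theory [6, 9], and a similar argument is known for spaces of partial derivatives [1, 7].

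Section 2 defines the polynomials and establishes three elementary properties. Section 3 states and proves the theorem. Section 4, which the proof does not need, lowers the number of evaluations to $|\mathcal C_{2r}|$.

## 2 Chebyshev polynomials

Throughout, $\mathbb K$ is a field of characteristic $0$ and arithmetic is exact.

### 2.1 Root systems and Weyl groups

Fix a reduced root system of rank $n$, with Weyl group $\mathcal W$ and fundamental weights $\omega_1,\dots,\omega_n$. In this basis the weights form $\mathbb Z^n$ and the dominant weights form $\mathbb N^n$. The strongly dominant weights form $\delta+\mathbb N^n$, where $\delta=\omega_1+\dots+\omega_n$. The invariant inner product $\langle\mu,\nu\rangle=\mu^{\mathsf T}S\nu$ is normalized so that $S$ is rational, and $D$ is the least common denominator of the entries of $S$. We use the following standard facts.

**Proposition 2.1** [12, §13.2, Lemma A]. *Each $\mathcal W$-orbit in $\mathbb Z^n$ contains exactly one dominant weight. If $\lambda$ is dominant and $A\in\mathcal W$, then $\lambda-A\lambda$ is a nonnegative integer combination of simple roots. If $\lambda$ is strongly dominant, only the identity fixes it.*

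In particular,

$$\langle\mu,A\lambda\rangle\le\langle\mu,\lambda\rangle\qquad(\lambda,\mu\in\mathbb N^n,\ A\in\mathcal W),\tag{2.1}$$

with strict inequality if $\mu$ is strongly dominant and $A\lambda\ne\lambda$.

To treat both kinds together, put $(\chi,\epsilon)=(1,0)$ for the first kind and $(\chi,\epsilon)=(\det,\delta)$ for the second. A weight with a zero coordinate is fixed by a simple reflection. Hence, for dominant $\lambda$,

$$\chi\text{ is trivial on the stabilizer of }\lambda\iff\lambda\in\epsilon+\mathbb N^n.\tag{2.2}$$

Call $g:\mathbb Z^n\to\mathbb K$ *$\chi$-invariant* if $g(A\nu)=\chi(A)g(\nu)$ for all $A$ and $\nu$. By (2.2), such a function vanishes at the dominant weights outside $\epsilon+\mathbb N^n$. It is therefore determined by its values on $\epsilon+\mathbb N^n$.

### 2.2 Generalized Chebyshev polynomials of the first and second kind

Consider the Laurent polynomials

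$$\Theta_\lambda=\sum_{A\in\mathcal W}x^{A\lambda},\qquad \Upsilon_\lambda=\sum_{A\in\mathcal W}\det(A)\,x^{A\lambda}.$$

**Definition 2.2.** For $\beta\in\mathbb N^n$, the *Chebyshev polynomials* $T_\beta$ and $U_\beta$, of the first and second kind, are the elements of $\mathbb Q[X_1,\dots,X_n]$ given by

$$T_\beta(\Theta_{\omega_1},\dots,\Theta_{\omega_n})=\Theta_\beta,\qquad \Upsilon_\delta\cdot U_\beta(\Theta_{\omega_1},\dots,\Theta_{\omega_n})=\Upsilon_{\delta+\beta}.$$

Their existence and uniqueness are classical [3, Ch. VI, §3]. By Weyl's character formula, these are the polynomials of [11].

Fix an integer $\xi_0>|\mathcal W|$. Put $\xi=\xi_0^D$ and read $\xi^t$ as $\xi_0^{Dt}$. At the rational point $\xi^{\nu^{\mathsf T}S}=(\xi^{\langle\nu,\omega_j\rangle})_{1\le j\le n}$, the monomial $x^\lambda$ has value $\xi^{\langle\nu,\lambda\rangle}$. For $\lambda,\nu\in\mathbb Z^n$ we accordingly set

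$$\theta_\lambda(\nu)=\sum_{A\in\mathcal W}\xi^{\langle\nu,A\lambda\rangle},\qquad\psi_\lambda(\nu)=\sum_{A\in\mathcal W}\chi(A)\,\xi^{\langle\nu,A\lambda\rangle}.$$

Thus $\psi_\lambda(\nu)$ is the value at that point of $\Theta_\lambda$ or $\Upsilon_\lambda$, according to the kind. Since the inner product is invariant, $\psi_\lambda$ is $\chi$-invariant.

For a weight $\beta$, the *symmetrized shift* $L_\beta$ acts on functions on $\mathbb Z^n$ by

$$L_\beta g(\nu)=\sum_{B\in\mathcal W}g(\nu+B\beta).$$

**Lemma 2.3.** $L_\beta\psi_\lambda=\theta_\lambda(\beta)\,\psi_\lambda$.

*Proof.* The exponential $\nu\mapsto\xi^{\langle\nu,A\lambda\rangle}$ is an eigenfunction of $L_\beta$. Its eigenvalue is $\sum_B\xi^{\langle B\beta,A\lambda\rangle}=\theta_\lambda(\beta)$, whatever $A$ is. ∎

### 2.3 Orders

Order $\mathbb Z^n$ by the value of $\langle\delta,\cdot\rangle$, breaking ties lexicographically. This total order $\le$ is compatible with addition. By the strict form of (2.1), $A\lambda\le\lambda$ for every dominant $\lambda$.

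The vector $\sum_AA\omega_j$ is fixed by all reflections, so it is zero. Summing (2.1) over $A$ therefore gives $\langle\delta,\omega_j\rangle>0$. Hence each element of $\mathbb N^n$ has finitely many predecessors in $\mathbb N^n$.

**Lemma 2.4.** *Given $\alpha,\beta\in\mathbb N^n$, one can compute integers $c_\gamma$, with $c_{\alpha+\beta}>0$, such that every $\chi$-invariant $g$ satisfies*

$$L_\beta g(\epsilon+\alpha)=\sum_{\gamma\in\mathbb N^n,\ \gamma\le\alpha+\beta}c_\gamma\,g(\epsilon+\gamma).$$

*Proof.* For each $B\in\mathcal W$, choose $A$ such that $\nu=A(\epsilon+\alpha)+AB\beta$ is dominant. The term $g(\epsilon+\alpha+B\beta)$ equals $\chi(A)g(\nu)$, which is zero unless $\nu\in\epsilon+\mathbb N^n$. Since $A(\epsilon+\alpha)\le\epsilon+\alpha$ and $AB\beta\le\beta$, we have $\nu\le\epsilon+\alpha+\beta$. Equality holds for $B=1$. Whenever it holds, $A$ fixes $\epsilon+\alpha$, so $\chi(A)=1$ by (2.2). ∎

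### 2.4 Determining a weight from its eigenvalues

**Lemma 2.5.** *If $\lambda$ and $\mu$ are dominant, then $\lfloor\log_{\xi_0}\theta_\lambda(\mu)\rfloor=D\langle\mu,\lambda\rangle$.*

*Proof.* Put $k=D\langle\mu,\lambda\rangle\in\mathbb Z$. The sum $\theta_\lambda(\mu)$ has $|\mathcal W|<\xi_0$ positive terms, and by (2.1) the largest is $\xi_0^k$. So $\xi_0^k\le\theta_\lambda(\mu)<\xi_0^{k+1}$. ∎

Taking $\mu=\omega_1,\dots,\omega_n$ gives the coordinates of the vector $DS\lambda$, and hence $\lambda$.

## 3 Sparse multivariate interpolation

Let

$$F=\sum_{i=1}^s a_iT_{\beta_i}\qquad\text{or}\qquad F=\sum_{i=1}^s a_iU_{\beta_i},$$

with nonzero $a_i\in\mathbb K$ and distinct $\beta_i\in\mathbb N^n$. We know the kind and a positive integer $r\ge s$. The evaluation points are

$$p_\nu=\big(\theta_{\omega_1}(\nu),\dots,\theta_{\omega_n}(\nu)\big)\in\mathbb Q^n,$$

for $\nu$ in a set $\mathfrak X_r$ that is defined in Section 3.2 and does not depend on $F$. Write $h_r=1+\frac12+\dots+\frac1r\le1+\ln r$.

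**Theorem 3.1** (Hubert–Singer). *A deterministic algorithm recovers $s$ and the pairs $(a_i,\beta_i)$ from $r$ and the values $F(p_\nu)$, $\nu\in\mathfrak X_r$. It extracts a nonsingular $s\times s$ submatrix from one matrix of size $|\mathcal C_r|$, simultaneously diagonalizes $n$ rational matrices of size $s$, and solves a linear system of size $s$. Moreover*

$$|\mathcal C_r|\le r\,h_r^{\,n-1},\qquad|\mathfrak X_r|\le2\,|\mathcal W|^2\,|\mathcal C_r|^2\le2\,(|\mathcal W|\,r)^2\,h_r^{\,2n-2}.$$

The hypothesis in [11] is $\xi_0>(\frac32|\mathcal W|)^2$; we need only $\xi_0>|\mathcal W|$.

Put $g(\nu)=F(p_\nu)$ for the first kind and $g(\nu)=\psi_\delta(\nu)F(p_\nu)$ for the second. With $\lambda_i=\epsilon+\beta_i$, Definition 2.2 and Lemma 2.3 give in both cases

$$g=\sum_{i=1}^sa_i\,\psi_{\lambda_i},\qquad L_\beta g(\nu)=\sum_{i=1}^sa_i\,\psi_{\lambda_i}(\nu)\,\theta_{\lambda_i}(\beta).\tag{3.1}$$

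### 3.1 Linear independence on the hyperbolic cross

**Proposition 3.2.** *Let $\lambda_1,\dots,\lambda_s\in\epsilon+\mathbb N^n$ be distinct, with $s\le r$. Then the restrictions of $\psi_{\lambda_1},\dots,\psi_{\lambda_s}$ to $\epsilon+\mathcal C_r$ are linearly independent.*

*Proof.* Let $g=\sum a_i\psi_{\lambda_i}$ with the $a_i$ not all zero. The functions $\nu\mapsto\xi^{\langle\nu,\lambda\rangle}$, for $\lambda\in\mathbb Z^n$, are distinct characters of $\mathbb Z^n$, so they are linearly independent. The $\lambda_i$ lie in distinct orbits. By (2.2), the coefficient in $g$ of the character indexed by $\lambda_i$ is then a positive integer times $a_i$. Thus $g\ne0$, and there is a least $\gamma\in\mathbb N^n$ with $g(\epsilon+\gamma)\ne0$.

Let $\alpha$ and $\beta$ run, in increasing order, through the box $\{\alpha\in\mathbb N^n\mid\gamma-\alpha\in\mathbb N^n\}$, and form the square matrix

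$$G_\gamma=\big[\,L_{\gamma-\beta}\,g(\epsilon+\alpha)\,\big]_{\alpha,\beta}.\tag{3.2}$$

Its size is $\prod_j(\gamma_j+1)$, and by (3.1) its rank is at most $s$.

Now apply Lemma 2.4. If $\alpha<\beta$, then $\alpha+(\gamma-\beta)<\gamma$, so the entry is zero. If $\alpha=\beta$, the entry is a positive integer times $g(\epsilon+\gamma)$. Hence $G_\gamma$ is triangular and nonsingular. It follows that $\prod_j(\gamma_j+1)\le s\le r$, so $g$ does not vanish identically on $\epsilon+\mathcal C_r$. ∎

### 3.2 Algorithm

The algorithm uses the numbers

$$L_\omega L_\beta\,g(\epsilon+\alpha)=\sum_{B,B'\in\mathcal W}g(\epsilon+\alpha+B\beta+B'\omega),\qquad\alpha,\beta\in\mathcal C_r,\quad\omega\in\{0,\omega_1,\dots,\omega_n\}.\tag{3.3}$$

As $L_0$ is multiplication by $|\mathcal W|$, these also provide $L_\beta g(\epsilon+\alpha)$ and $g(\epsilon+\alpha)$.

Use $\chi$-invariance to replace each argument in (3.3) by the dominant weight in its orbit, and collect terms. Each sum becomes a fixed integer combination of values $g(\nu)$ with $\nu\in\epsilon+\mathbb N^n$. We define $\mathfrak X_r$ as the set of those $\nu$ that occur.

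**Algorithm 3.3** (ChebyshevInterpolation).

*Input:* $r$ and the values $F(p_\nu)$ for $\nu\in\mathfrak X_r$.

*Output:* the pairs $(a_i,\beta_i)$.

1. Form $H_0=[L_\beta g(\epsilon+\alpha)]_{\alpha,\beta\in\mathcal C_r}$ and let $s$ be its rank. If $s=0$, return the empty list. Otherwise find row and column sets $I,J$ such that the $s\times s$ submatrix $H=H_0[I,J]$ is nonsingular.
2. For $1\le j\le n$, form $H_j=[L_{\omega_j}L_\beta g(\epsilon+\alpha)]_{\alpha\in I,\,\beta\in J}$ and $M_j=H^{-1}H_j$.
3. Diagonalize $M_1,\dots,M_n$ simultaneously. Let $z_{ij}$ be the $i$-th diagonal entry obtained from $M_j$.
4. Put $\lambda_i=(DS)^{-1}\big(\lfloor\log_{\xi_0}z_{ij}\rfloor\big)_{1\le j\le n}$ and $\beta_i=\lambda_i-\epsilon$.
5. Solve the system $\sum_ia_i\psi_{\lambda_i}(\epsilon+\alpha)=g(\epsilon+\alpha)$, $\alpha\in I$, for the $a_i$.

*Proof of correctness.* With the true $s$, $a_i$ and $\lambda_i$, put

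$$P=[\psi_{\lambda_i}(\epsilon+\alpha)]_{\alpha\in\mathcal C_r,\ i\le s},\qquad Q=[\theta_{\lambda_i}(\beta)]_{i\le s,\ \beta\in\mathcal C_r},$$

$$\Delta=\operatorname{diag}(a_i)_i,\qquad Z_j=\operatorname{diag}\big(\theta_{\lambda_i}(\omega_j)\big)_i.$$

By Proposition 3.2, $P$ has rank $s$. By the same proposition for the first kind, so does $Q$. Equation (3.1) says that $H_0=P\Delta Q$, so $H_0$ has rank $s$.

Let $P_I$ consist of the rows $I$ of $P$, and $Q_J$ of the columns $J$ of $Q$. Since $H=P_I\Delta Q_J$ is nonsingular, so are the square matrices $P_I$ and $Q_J$. Lemma 2.3 gives $H_j=P_I\Delta Z_jQ_J$, and therefore

$$M_j=Q_J^{-1}Z_jQ_J\qquad(1\le j\le n).$$

Thus the $M_j$ are rational and simultaneously diagonalizable over $\mathbb Q$. Step 3 is done deterministically by splitting $\mathbb Q^s$ into the eigenspaces of $M_1$, splitting these by $M_2$, and so on. Up to a renumbering of the summands, it yields $z_{ij}=\theta_{\lambda_i}(\omega_j)$. Step 4 is then correct by Lemma 2.5. The system in Step 5 has the nonsingular matrix $P_I$, so it determines the $a_i$. ∎

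**Example 3.4.** For the root system $A_2$ we have $|\mathcal W|=6$ and $DS=\begin{bmatrix}2&1\\1&2\end{bmatrix}$. Take $\xi_0=7$, $r=1$ and $F=aT_{(2,1)}$. The algorithm evaluates $g$ at $0,\omega_1,\omega_2$ and computes $M_j=6g(\omega_j)/g(0)$, that is,

$$M_1=2(7^5+7^{-1}+7^{-4}),\qquad M_2=2(7^4+7+7^{-5}).$$

Step 4 returns $(DS)^{-1}(5,4)^{\mathsf T}=(2,1)^{\mathsf T}$.

### 3.3 Cost of the algorithm

For $\alpha\in\mathcal C_r$, each of $\alpha_2+1,\dots,\alpha_n+1$ lies between $1$ and $r$. Once they are fixed, there are at most $r/\prod_{j\ge2}(\alpha_j+1)$ choices for $\alpha_1$. Summing gives $|\mathcal C_r|\le r\,h_r^{\,n-1}$.

The stabilizer of $\omega_j$ contains the identity and $n-1$ simple reflections, so the orbit of $\omega_j$ has at most $|\mathcal W|/n$ elements. Hence $B'\omega$ in (3.3) takes at most $1+|\mathcal W|$ values in all, and

$$|\mathfrak X_r|\le|\mathcal C_r|^2\,|\mathcal W|\,(1+|\mathcal W|)\le2\,|\mathcal W|^2\,|\mathcal C_r|^2.$$

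This count, which follows [11, Section 3.4], completes the proof of Theorem 3.1. ∎

The products $\Theta_\alpha\Theta_\beta\Theta_\omega$ and $\Upsilon_{\delta+\alpha}\Theta_\beta\Theta_\omega$ expand by the right-hand side of (3.3), with $\Theta_\nu$ or $\Upsilon_\nu$ in place of $g(\nu)$. So $\mathfrak X_r$ is exactly the index set of [11, (3.1) and (3.2)]. The bounds there are written with $\log r$ in place of $h_r$. That form needs a restriction on $r$, since $\log1=0$. It follows from ours for $r\ge5$, where $h_r\le\log_2r$.

## 4 Final Comments

Hubert and Singer also show that $\beta$ is determined by the values of $\Theta_\beta$, or of the character $\Upsilon_{\delta+\beta}/\Upsilon_\delta$, at $n$ points $\xi^{\mu^{\mathsf T}S}$, where $\mu$ runs through a basis of strongly dominant weights [11, Theorem 2.27]. Lemma 2.5 contains the first statement. The second was not needed above, but it follows in the same way.

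Indeed, multiplying by the value of $\Upsilon_\delta$ gives $\psi_\lambda(\mu)$, with $\chi=\det$ and $\lambda=\delta+\beta$. By the strict form of (2.1), each term with $A\ne1$ has absolute value at most $\xi^{\langle\mu,\lambda\rangle}/\xi_0$. Suppose $\xi_0>2|\mathcal W|$, as their hypothesis implies. Then $\psi_\lambda(\mu)/\xi^{\langle\mu,\lambda\rangle}$ lies between $\frac12$ and $\frac32$. Since $\xi_0>4$, the integer nearest to $\log_{\xi_0}\psi_\lambda(\mu)$ is $D\langle\mu,\lambda\rangle$.

In [11, Section 5], Hubert and Singer express the hope that symmetry might reduce the number of evaluations as it reduces the size of the matrices. The matrix (3.2) achieves this, at the price of more linear algebra. The method is the majority voting of Feng and Rao [6] and Duursma [5]. For monomials it corresponds to decoding hyperbolic codes [9, 15].

**Proposition 4.1.** *The pairs $(a_i,\beta_i)$ can be recovered deterministically from the values $F(p_\nu)$, $\nu\in\epsilon+\mathcal C_{2r}$. These are at most $2r\,h_{2r}^{\,n-1}$ evaluations.*

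*Proof.* We compute $g(\epsilon+\gamma)$ for increasing $\gamma\in\mathbb N^n$ until $\mathfrak X_r$ is covered, and then apply Algorithm 3.3. For $\gamma\in\mathcal C_{2r}$ the value is given. Otherwise the matrix $G_\gamma$ of (3.2) has size $m>2r$ and rank at most $r$. By Lemma 2.4, its entries above the diagonal are already known, and any one diagonal entry determines $g(\epsilon+\gamma)$.

For $1\le k\le m$, write the block formed by rows $1,\dots,k$ and columns $k,\dots,m$ as

$$\begin{bmatrix}v&Y\\ d&u\end{bmatrix}.$$

Only the diagonal entry $d$ is unknown. If there are vectors $y,z$ with $u=yY$ and $v=Yz$, let $k$ vote for the value of $g(\epsilon+\gamma)$ that makes $d=yYz$.

Let $E$ be the set of $k$ such that row $k$ of $G_\gamma$ is not a combination of the earlier rows. Let $E'$ be the set of $k$ such that column $k$ is not a combination of the later columns. Each set has at most $r$ elements.

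If $k\notin E$, then $u=y'Y$ and $d=y'v$ for some $y'$. A vote cast by $k$ is then correct, because $d=y'Yz=uz=yYz$. The same holds, by symmetry, if $k\notin E'$. Every $k\notin E\cup E'$ does vote. So there are at most $|E\cap E'|$ wrong votes, while the number of correct votes is at least

$$m-|E\cup E'|>|E|+|E'|-|E\cup E'|=|E\cap E'|.$$

The majority therefore gives $g(\epsilon+\gamma)$. ∎

## References

1. M. Agrawal, M. Forbes, S. Ghosh and N. Saxena. Small hitting-sets for tiny arithmetic circuits or: How to turn bad designs into good. arXiv:1702.07180.
2. M. Ben-Or and P. Tiwari. A deterministic algorithm for sparse multivariate polynomial interpolation. *Proc. STOC*, 1988.
3. N. Bourbaki. *Groupes et algèbres de Lie, Chapitres 4, 5 et 6*. Hermann, 1968.
4. A. Dress and J. Grabmeier. The interpolation problem for $k$-sparse polynomials and character sums. *Adv. Appl. Math.* 12, 1991.
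5. I. Duursma. Majority coset decoding. *IEEE Trans. Inform. Theory* 39, 1993.
6. G.-L. Feng and T. R. N. Rao. Decoding algebraic-geometric codes up to the designed minimum distance. *IEEE Trans. Inform. Theory* 39, 1993.
7. M. Forbes and A. Shpilka. Explicit Noether normalization for simultaneous conjugation via polynomial identity testing. arXiv:1303.0084.
8. D. Grigoriev, M. Karpinski and M. F. Singer. The interpolation problem for $k$-sparse sums of eigenfunctions of operators. *Adv. Appl. Math.* 12, 1991.
9. T. Høholdt, J. H. van Lint and R. Pellikaan. Algebraic geometry codes. In *Handbook of Coding Theory*, vol. 1. Elsevier, 1998.
10. Y. Hua and T. K. Sarkar. Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise. *IEEE Trans. Acoust. Speech Signal Process.* 38, 1990.
11. E. Hubert and M. F. Singer. Sparse interpolation in terms of multivariate Chebyshev polynomials. arXiv:2001.09144.
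12. J. E. Humphreys. *Introduction to Lie Algebras and Representation Theory*. Springer, 1972.
13. S. Kunis, T. Römer and U. von der Ohe. Learning algebraic decompositions using Prony structures. arXiv:1907.01547.
14. Y. N. Lakshman and B. D. Saunders. Sparse polynomial interpolation in nonstandard bases. *SIAM J. Comput.* 24, 1995.
15. K. Saints and C. Heegard. On hyperbolic cascaded Reed–Solomon codes. *Proc. AAECC-10*, 1993.
16. T. Sauer. Prony's method in several variables: symbolic solutions by universal interpolation. arXiv:1603.03944.
17. K. Stampfer and G. Plonka. The generalized operator based Prony method. arXiv:1901.08778.
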